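Claude

*Autonomous unpublished manuscript*

*Research article*

# A three-point criterion for extending Lipschitz monotone operators with applications to constrained supply networks

**Abstract:** Many single-projection methods for variational inequalities evaluate the operator outside the feasible set, and their hypotheses are commonly imposed on the whole space. We study when a monotone Lipschitz operator has a monotone Lipschitz extension to the whole space. For an operator $\mathcal A$ on a convex set $C\subset\mathbb R^n$, we prove that such an extension exists if and only if, for some $\Lambda<\infty$,
$$\big\|\mathcal Ax+\mathcal Ay-2\mathcal A\big(\tfrac{x+y}2\big)\big\|^2\le\Lambda\langle\mathcal Ax-\mathcal Ay,x-y\rangle,\qquad x,y\in C.$$
Together with the Lipschitz constant of $\mathcal A$, the best $\Lambda$ determines the best Lipschitz constant of an extension within a factor $O(\sqrt n\log^2 2n)$, and within $O(\log^3 2n)$ on the nonnegative orthant. The criterion fails in infinite dimensions. Its version for all finite convex combinations is necessary and sufficient on bounded convex sets with nonempty interior in any Hilbert space. For arbitrary subsets of a Hilbert space, an energy inequality on finite graphs determines the best constant within a factor 28. As an application, we characterize the extendable Lagrangian operators of smooth convex programs with a compact convex primal domain and bounded multipliers.

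**Keywords:** variational inequality; monotone operator; Lipschitz extension; operator interpolation; convex combination; supply chain network

**Mathematics Subject Classification:** 47H05, 47H09, 49J40, 54C20, 90C25

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $C\subset\mathcal H$ be nonempty, closed and convex, and let $\mathcal A:C\to\mathcal H$. The *variational inequality problem* (VIP) is to
$$\text{find }w^*\in C\text{ such that }\langle\mathcal Aw^*,w-w^*\rangle\ge0\quad\text{for all }w\in C.\tag{1.1}$$
Only the values of $\mathcal A$ on $C$ enter (1.1). Methods that save a projection, however, usually leave $C$. Examples are Tseng's method [2], the subgradient extragradient method [3] and the reflected gradient method [4]. Another is the perturbed convex combination method of Alsahli, Salisu and Alotaibi [1],
$$w_k=\Pi_C\big(\chi z_{k-1}+(1-\chi)z_k-\beta_k\mathcal Az_k\big),\qquad z_{k+1}=w_k+\beta_k(\mathcal Az_k-\mathcal Aw_k),\tag{1.2}$$
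where $\Pi_C$ is the metric projection. The weak convergence theorem in [1] assumes that $\mathcal A$ is Lipschitz and pseudo-monotone on all of $\mathcal H$, whereas the costs of a supply network have a meaning only for nonnegative flows.

Such a global hypothesis is a real restriction. Example 4.2 below gives a monotone polynomial operator on a rectangle with no continuous pseudo-monotone extension to the plane. This leads to a basic question: *which operators are restrictions of monotone Lipschitz operators on $\mathcal H$?*

Each property can be extended separately, by the theorems of Kirszbraun [5] and Minty [6]; see [7, 8] for constructive and equivariant versions. Cocoercive operators extend as well, since they are described by one quadratic inequality. Gradients of smooth convex functions are covered by the interpolation theorems of Taylor, Hendrickx and Glineur [9] and of Azagra and Mudarra [10].

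Much less is known when monotonicity and the Lipschitz property must be kept together. Ryu, Taylor, Bergeling and Giselsson [11] showed that the two pairwise inequalities do not guarantee an extension with the same constants. This is a standing obstacle to exact computer-assisted analysis of VIP algorithms. Rubbens, Hendrickx and Taylor [12] developed a procedure for deriving stronger necessary conditions. To our knowledge, no characterization was available, even for convex domains and with a loss in the constant allowed. Table 1 summarizes the situation.

**Table 1.** Selected extension theorems.

| Class to be preserved | Domain | Criterion | Loss in the constant |
|---|---|---|---|
| Lipschitz [5] | any subset of $\mathcal H$ | two points | none |
| Cocoercive [7, 11] | any subset of $\mathcal H$ | two points | none |
| Smooth convex, with function values [9] | finite subset of $\mathbb R^n$ | two points | none |
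| Monotone Lipschitz (Theorem 3.1) | any subset of $\mathcal H$ | graph inequality | 28 |
| Monotone Lipschitz (Theorem 3.4) | convex, between concentric balls of radii $r$ and $\kappa r$ | convex combinations | $O(\log2\kappa)$ |
| Monotone Lipschitz (Theorem 3.5) | convex subset of $\mathbb R^n$ | two points and their midpoint | $O(\sqrt n\log^2 2n)$ |

The aim of this work is to answer the question. The main result, Theorem 3.5, says that a monotone Lipschitz operator on a convex set $C\subset\mathbb R^n$ extends if and only if, for some $\Lambda<\infty$,
$$\big\|\mathcal Ax+\mathcal Ay-2\mathcal A\big(\tfrac{x+y}2\big)\big\|^2\le\Lambda\langle\mathcal Ax-\mathcal Ay,x-y\rangle\qquad\text{for all }x,y\in C.\tag{1.3}$$
Thus the only obstruction is that $\mathcal A$ may bend along a segment on which it is barely monotone. No differentiability, strong monotonicity or boundary regularity is assumed, and $C$ may be unbounded or have empty interior.

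The proof first dualizes the extension problem to an inequality for harmonic maps on finite graphs. This step follows the idea, used by Ball [13] for Lipschitz maps, of testing extendability by reversible Markov chains. The graph inequality is then verified by means of an obstacle problem, which selects a length scale at every node while keeping the energy under control. We also use the classical derivation of Hardy inequalities from superharmonic functions [14] and smoothing at a variable scale in the spirit of Whitney [15]. The necessity of our conditions on convex sets is a variant of known estimates for enlargements of monotone operators [16]. The main contribution is their sufficiency.

## 2. Preliminaries

Throughout, $S\subset\mathcal H$ is nonempty and $\mathcal A:S\to\mathcal H$ is monotone, that is, $\langle\mathcal Ax-\mathcal Ay,x-y\rangle\ge0$ for $x,y\in S$. We write $\operatorname{lip}(\mathcal A)$ for its Lipschitz constant and set
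$$\operatorname{ext}(\mathcal A)=\inf\{\operatorname{lip}(T):\ T:\mathcal H\to\mathcal H\text{ is monotone and }T|_S=\mathcal A\}\in[0,\infty].$$
The closed ball with center $p$ and radius $r$ is $\mathbb B(p,r)$. The letter $c$ denotes absolute constants.

Suppose that the domain is a convex set $C$, not necessarily closed. For a finitely supported probability measure $\mu=\sum_j\mu_j\delta_{x_j}$ on $C$, put
$$\bar x=\sum_j\mu_jx_j,\qquad\bar u=\sum_j\mu_j\mathcal Ax_j,\qquad\operatorname{cov}(\mu)=\sum_j\mu_j\langle\mathcal Ax_j-\mathcal A\bar x,x_j-\bar x\rangle\ge0.$$
Expanding the inner products gives
$$\sum_j\mu_j\langle\mathcal Ax_j-v,x_j-y\rangle=\operatorname{cov}(\mu)+\langle\bar u-v,\bar x-y\rangle\qquad(y,v\in\mathcal H).\tag{2.1}$$
Let $\operatorname{bar}(\mathcal A)$ be the least $\Lambda$ such that
$$\|\bar u-\mathcal A\bar x\|^2\le\Lambda\operatorname{cov}(\mu)\quad\text{for all such }\mu,\tag{2.2}$$
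and let $\operatorname{mid}(\mathcal A)$ be the least $\Lambda$ in (1.3). Either is $\infty$ if no such constant exists. Since (1.3) is the case of two equal weights, $\operatorname{mid}(\mathcal A)\le\operatorname{bar}(\mathcal A)$. Replacing $\mathcal A$ by $t\mathcal A$, $t>0$, multiplies all these quantities by $t$.

**Lemma 2.1.** [6] *Every monotone subset of $\mathcal H\times\mathcal H$ is contained in a maximal one. For any $\lambda>0$, a monotone set $T$ is maximal if and only if every $w\in\mathcal H$ can be written as $z+\lambda v$ with $(z,v)\in T$. The pair $(z,v)$ is then unique and is a Lipschitz function of $w$.*

**Lemma 2.2.** [17] *Let $F_1,\dots,F_N$ be real concave functions on a convex set. Suppose that every convex combination of them is nonnegative at some point. Then, for every $\varepsilon>0$, there is a point at which $F_k\ge-\varepsilon$ for all $k$.*

A *test graph* is a finite undirected graph $(V,E)$ with edge weights $a_{ij}>0$ and a set $B\subset V$ of *terminals* that meets every connected component. Put $I=V\setminus B$, and $a_{ij}=0$ on non-edges. For scalar or $\mathcal H$-valued functions on $V$, write $\Delta f=f_i-f_j$ on an edge $\{i,j\}$, and define
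$$\mathcal E(f,g)=\sum_Ea\,\langle\Delta f,\Delta g\rangle,\qquad\mathcal E(f)=\mathcal E(f,f),\qquad(\mathcal Lf)_i=\sum_ja_{ij}(f_i-f_j).$$
Then $\mathcal E(f,g)=\sum_{i\in V}\langle(\mathcal Lf)_i,g_i\rangle$.

A function is *harmonic* if $\mathcal Lf=0$ on $I$, and *grounded* if it vanishes on $B$. Harmonic and grounded functions are $\mathcal E$-orthogonal, and $\mathcal E^{1/2}$ is a Hilbert norm on grounded functions. Every function on $B$ has a unique harmonic extension. This extension minimizes $\mathcal E$ and has the form $f_i=\sum_{b\in B}\mu_i(b)f_b$, where the probability vectors $\mu_i$ depend only on the test graph.

**Lemma 2.3.** *(i) If $h$ is harmonic and $s$ is scalar and grounded, then $\mathcal E(sh)\le\max_i\|h_i\|^2\,\mathcal E(s)$.*

*(ii) Let $\rho\ge0$ be grounded and satisfy $\mathcal L\rho=m\rho$ on $I$, where $m\ge0$ vanishes wherever $\rho$ does. Then $\sum_{i\in I}m_i\|f_i\|^2\le\mathcal E(f)$ for every grounded $f$.*

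*Proof.* For (i), sum the identity $\|\Delta(sh)\|^2=\langle\Delta h,\Delta(s^2h)\rangle+(\Delta s)^2\langle h_i,h_j\rangle$ over the edges and use $\mathcal E(h,s^2h)=0$.

For (ii), note that $(p-q)(s^2/p-t^2/q)\le(s-t)^2$ for $p,q>0$ and $s,t\ge0$. Hence
$$\sum_{i\in I}\frac{m_i\rho_i}{\rho_i+\varepsilon}\|f_i\|^2=\mathcal E\Big(\rho+\varepsilon,\frac{\|f\|^2}{\rho+\varepsilon}\Big)\le\mathcal E(\|f\|)\le\mathcal E(f).$$
Let $\varepsilon\downarrow0$. □

A *harmonic pair* for $\mathcal A$ consists of two harmonic functions $x,u:V\to\mathcal H$ on a test graph, with $x_b\in S$ and $u_b=\mathcal Ax_b$ for $b\in B$. Its *work* is $W=\mathcal E(x,u)$.

**Lemma 2.4.** *For a harmonic pair, $b\in B$ and $j\in V$, put $\pi_{bj}=\sum_{b'\in B}\mu_j(b')\langle u_{b'}-u_b,x_{b'}-x_b\rangle\ge0$. Then*
$$\sum_{b\in B}\sum_{j\in V}a_{bj}\pi_{bj}=2W.$$
*In particular, $W\ge0$.*

*Proof.* Let $h$ be the harmonic extension of $b\mapsto\langle u_b,x_b\rangle$. Then
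$$\pi_{bj}=(h_j-h_b)+\langle u_b,x_b-x_j\rangle+\langle u_b-u_j,x_b\rangle.$$
Since $h$, $x$ and $u$ are harmonic, the weighted sums of the three terms are $-\mathcal E(h,1)=0$, $W$ and $W$. □

**Lemma 2.5.** *Let $(x,u)$ be a harmonic pair, let $\lambda>0$, and let $\varphi$ be grounded. Suppose that $(x',u')$ agrees with $(x,u)$ on $B$, that $\langle\Delta x',\Delta u'\rangle\ge0$ on every edge, and that $x'+\lambda u'=x+\lambda(u+\varphi)$. Then*
$$\lambda^{-2}\mathcal E(x'-x)+\mathcal E(u'-u)\le2W/\lambda+\mathcal E(\varphi).$$

*Proof.* By orthogonality, $\mathcal E(x'-x,u'-u)=\mathcal E(x',u')-W\ge-W$. Now expand the energy of $\varphi=\lambda^{-1}(x'-x)+(u'-u)$. □

## 3. Extension criteria and their analysis

We begin with arbitrary domains. Let $\operatorname{net}(\mathcal A)$ be the infimum of the numbers $K>0$ such that every harmonic pair satisfies
$$\sum_Ea\,\big(\|\Delta u\|-K\|\Delta x\|\big)_+^2\le KW.\tag{3.1}$$
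Since $W\ge0$, this inequality persists when $K$ is increased.

**Theorem 3.1.** *Let $\mathcal A$ be monotone on a nonempty subset $S$ of a real Hilbert space.*

*(i) We have $\frac14\operatorname{net}(\mathcal A)\le\operatorname{ext}(\mathcal A)\le7\operatorname{net}(\mathcal A)$.*

*(ii) Suppose only that (3.1) holds for every harmonic pair when the sum is restricted to edges that meet $B$. Then the graph of $\mathcal A$ lies in a maximal monotone set $T$ such that $\|v-\mathcal Ay\|\le7K\|z-y\|$ for all $(z,v)\in T$ and $y\in S$.*

*Proof.* Let $T$ be a monotone $K$-Lipschitz extension, with $K>0$, and let $(x,u)$ be a harmonic pair. A continuous monotone operator on $\mathcal H$ is maximal, so we can solve $x'+K^{-1}Tx'=x+K^{-1}u$ at every node. With $u'=Tx'$,
$$\|\Delta u\|-K\|\Delta x\|\le K\|\Delta(x'-x)\|+\|\Delta(u'-u)\|.$$
By Lemma 2.5 with $\varphi=0$, the left side of (3.1) is at most $4KW$. This proves the first inequality in (i).

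We prove the second inequality and (ii) together. By scaling, assume $K=1$. Call $w=y+\mathcal Ay$, $y\in S$, a *data point*; monotonicity shows that $w$ determines $y$. We seek $U:\mathcal H\to\mathcal H$ with $U(y+\mathcal Ay)=\mathcal Ay$ such that, with $X(w)=w-U(w)$,
$$\langle\Delta X,\Delta U\rangle\ge0,\tag{3.2}$$
$$\langle\Delta X,\Delta U\rangle+\|\Delta X\|^2-\tfrac16\|\Delta U\|^2\ge0.\tag{3.3}$$
We require (3.2) for all pairs of points. We require (3.3) for all pairs in case (i), and for pairs containing a data point in case (ii). Both left sides are concave in $U$; the second equals $\langle\Delta w-\Delta U,\Delta w\rangle-\frac16\|\Delta U\|^2$.

First consider a finite set $V\subset\mathcal H$, and let $B$ be the set of its data points. A nonnegative combination of the constraints on $V$ has the form
$$F(U)=\sum_Ea\,\langle\Delta X,\Delta U\rangle+\sum_E\omega\big(\|\Delta X\|^2-\tfrac16\|\Delta U\|^2\big),\qquad0\le\omega\le a,$$
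where in case (ii) $\omega$ is supported on edges that meet $B$. On components without terminals, the choice $X=U=w/2$ makes every term nonnegative. The other components form a test graph.

Let $(x,u)$ be the harmonic pair on this graph determined by the data. The function $g=(w-x-u)/2$ is grounded. Choose $X=x+g$ and $U=u+g$, so that $\mathcal E(X,U)=W+\mathcal E(g)$. With $D=(\|\Delta u\|-\|\Delta x\|)_+$, we have $\|\Delta U\|\le\|\Delta X\|+D+2\|\Delta g\|$. The Cauchy–Schwarz inequality gives
$$\tfrac16\|\Delta U\|^2\le\|\Delta X\|^2+D^2+\|\Delta g\|^2.$$
By hypothesis $\sum_E\omega D^2\le W$, and therefore $F(U)\ge0$. Lemma 2.2 now shows that all constraints on $V$ can be satisfied up to any $\varepsilon\in(0,1]$.

Fix a data point $w_0=y_0+\mathcal Ay_0$ and always include it in $V$. The relaxed constraint (3.2) forces $U(w)\in\mathbb B(\mathcal Ay_0,\|w-w_0\|+1)$. The product of these balls over $w\in\mathcal H$ is compact when each carries the weak topology. The relaxed constraints and the interpolation conditions define closed subsets of this product with the finite intersection property. Hence the required $U$ exists on all of $\mathcal H$.

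By (3.2) and Lemma 2.1, the set $T=\{(X(w),U(w)):w\in\mathcal H\}$ is maximal monotone. Inequality (3.3) implies
$$\|\Delta U\|\le(3+\sqrt{15})\|\Delta X\|\le7\|\Delta X\|,$$
which proves (ii). In case (i) we also have $\|\Delta w\|^2\ge\|\Delta X\|^2+\|\Delta U\|^2\ge\frac{50}{49}\|\Delta U\|^2$. Thus $U$ is a contraction, so $X$ is onto, and $T$ is the graph of a $7$-Lipschitz operator on $\mathcal H$. □

In the next two lemmas, the domain $C$ is convex and
$$\operatorname{lip}(\mathcal A)\le1,\qquad\operatorname{bar}(\mathcal A)\le1.\tag{3.4}$$
By convexity, the first component of every harmonic pair takes values in $C$.

**Lemma 3.2.** *Under (3.4), every harmonic pair satisfies*
$$\sum_{\text{edges meeting }B}a\,\big(\|\Delta u\|-3\|\Delta x\|\big)_+^2\le8W.$$

*Proof.* Consider an edge $\{b,j\}$ with $b\in B$, and regard $\mu_j$ as a measure on the points $x_{b'}$. By (2.1), $\operatorname{cov}(\mu_j)\le\pi_{bj}+\|\Delta x\|\|\Delta u\|$. Hence
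$$\|\Delta u\|\le\|\mathcal Ax_j-\mathcal Ax_b\|+\|u_j-\mathcal Ax_j\|\le\|\Delta x\|+\sqrt{\pi_{bj}}+\tfrac12\|\Delta x\|+\tfrac12\|\Delta u\|.$$
Thus $\|\Delta u\|\le3\|\Delta x\|+2\sqrt{\pi_{bj}}$, and Lemma 2.4 applies. □

The difficulty is to pass from edges that meet $B$ to all edges. The next lemma shows that, after a correction of controlled energy, $u$ is close to actual values of $\mathcal A$. The error is bounded by a function whose energy can be made very small at a logarithmic price.

**Lemma 3.3.** *Assume (3.4). Let $(x,u)$ be a harmonic pair, and let $y:V\to C$ agree with $x$ on $B$. Let $R\ge1$ and $\ell=2+\ln R$. Among grounded $f:V\to\mathcal H$ and $\rho:V\to\mathbb R$ satisfying*
$$\|\mathcal Ay_i-u_i-f_i\|\le\rho_i\qquad(i\in I),\tag{3.5}$$
*there is a unique minimizer of $\mathcal E(f)+R\,\mathcal E(\rho)$. It depends continuously on $y$, satisfies $\max_i\|f_i\|\le\max_i\|\mathcal Ay_i-u_i\|$, and obeys*
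$$\mathcal E(f)+R\,\mathcal E(\rho)\le32\ell W+300\ell^2\mathcal E(y-x).\tag{3.6}$$

*Proof.* Put $e=\mathcal Ay-u$, which is grounded, and $Q=\mathcal E(y-x)$. The pair $(e-f,\rho)$ is the Hilbert projection of $(e,0)$ onto a closed convex cone that does not depend on $y$. This gives existence, uniqueness and continuity. Projecting each $f_i$ onto $\mathbb B(0,\max_j\|e_j\|)$ preserves (3.5) and does not increase $\mathcal E(f)$. By uniqueness, the bound on $\|f_i\|$ follows.

*Step 1: a penalized problem.* For $m:I\to[0,\infty)$, write $\langle g,h\rangle_m=\sum_im_i\langle g_i,h_i\rangle$, with associated seminorm $\|\cdot\|_m$. Define
$$\Psi(m)=\min_{h\text{ grounded}}\big\{\mathcal E(h)+\|e-h\|_m^2\big\},$$
and let $f^m$ be the minimizer. We claim that
$$\|e-f^m\|_m^2\le18Q+16W+16\sqrt{Q\,\Psi(m)}.\tag{3.7}$$

To each node $i$ with $m_i>0$, attach a new terminal carrying $(y_i,\mathcal Ay_i)$ by an edge of weight $m_i$. By energy minimality, the harmonic pair of the enlarged graph restricts on $V$ to $(x+g,u+f^m)$, where $g$ is grounded and
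$$\mathcal E(g)+\|y-x-g\|_m^2\le Q.$$
Its work is
$$W^+=W+\mathcal E(g,f^m)+\langle y-x-g,e-f^m\rangle_m\le W+\sqrt{Q\,\Psi(m)}.$$
Lemma 3.2, applied to the new edges, gives $\|e-f^m\|_m^2\le18\|y-x-g\|_m^2+16W^+$. This proves (3.7).

*Step 2: the choice of $m$.* The constraints (3.5) are strictly feasible. Hence the minimizer $(f,\rho)$ has multipliers $\nu_i\ge0$, supported on active constraints, such that
$$R(\mathcal L\rho)_i=\nu_i,\qquad(\mathcal Lf)_i\in\nu_i\,\partial\|\cdot\|(e_i-f_i).$$
If $\nu_i>0$, then $\rho_i>0$, because $\rho\ge0$ and $(\mathcal L\rho)_i>0$. Put $m_i=\nu_i/\rho_i$ at these nodes and $m_i=0$ elsewhere. Then
$$\mathcal Lf=m(e-f),\qquad R\,\mathcal L\rho=m\rho\qquad\text{on }I.$$
Consequently $f=f^m$ and $R\,\mathcal E(\rho)=\|e-f\|_m^2$, so the left side of (3.6) equals $\Psi(m)$. Moreover, Lemma 2.3(ii) gives
$$\|h\|_m^2\le R\,\mathcal E(h)\quad\text{for every grounded }h.\tag{3.8}$$

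*Step 3: integration over scales.* Let $\Theta$ be the right side of (3.7) for this $m$. The function $\psi(t)=\Psi(tm)$ is nondecreasing, with $\psi'(t)=\|e-f^{tm}\|_m^2$. Applying (3.7) to $tm$ gives $t\psi'(t)\le\Theta$ for $0<t\le1$.

For $h=f^{m/R}$, the optimality condition and (3.8) yield
$$\mathcal E(h)=R^{-1}\langle h,e-h\rangle_m\le\mathcal E(h)^{1/2}R^{-1/2}\|e-h\|_m.$$
Thus $\mathcal E(h)\le R^{-1}\|e-h\|_m^2\le\Theta$, and $\psi(1/R)\le2\Theta$. Integrating from $1/R$ to $1$, we obtain
$$\Psi(m)\le\ell\Theta\le18\ell Q+16\ell W+\tfrac12\Psi(m)+128\ell^2Q.$$
Since $\ell\ge2$, this implies (3.6). □

For $\kappa\ge1$, call a convex set $C$ *$\kappa$-round* if every finite subset of $C$ lies in some ball $\mathbb B(p,\kappa r)$ with $r>0$ and $\mathbb B(p,r)\subset C$. Every bounded convex set with nonempty interior is $\kappa$-round for some $\kappa$. The orthant $\mathbb R^n_+$ is $\sqrt n$-round: take $p=(r,\dots,r)$ with $r$ large.

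**Theorem 3.4.** *Let $\mathcal A$ be monotone on a nonempty convex set $C\subset\mathcal H$, and put $M=\max\{\operatorname{lip}(\mathcal A),\operatorname{bar}(\mathcal A)\}$. Then $M\le4\operatorname{ext}(\mathcal A)$. Conversely:*

*(i) if $C$ is $\kappa$-round, then $\operatorname{ext}(\mathcal A)\le c\log(2\kappa)M$;*

*(ii) if $\mathcal H=\mathbb R^n$, then $\operatorname{ext}(\mathcal A)\le c\sqrt n\,M$.*

*Proof.* Let $T$ be a monotone $K$-Lipschitz extension, with $K>0$. Given $\mu$, put $d=\bar u-\mathcal A\bar x$, and use (2.1) with $y=\bar x+d/(2K)$ and $v=Ty$. This gives
$$0\le\operatorname{cov}(\mu)-\frac{\|d\|^2}{2K}+\frac{\|d\|^2}{4K}.$$
Hence $\operatorname{bar}(\mathcal A)\le4K$, and the first assertion follows.

For the converse statements we may assume $0<M<\infty$, and then $M=1$. By Theorem 3.1(i), it suffices to verify (3.1). Fix a harmonic pair $(x,u)$.

*Proof of (i).* We move the nodes far enough into $C$ that Lemma 2.5 can be applied using only values of $\mathcal A$.

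After a translation, $\mathbb B(0,r)\subset C$ and $\|x_i\|\le\kappa r$ for all $i$. Take $R=(100\kappa)^4$ and $\ell=2+\ln R$. Since $\ell\le4R^{1/4}$, we have $R\ge600\ell^2\kappa^2$. The set
$$\mathcal K=\{\rho\ge0\text{ grounded}:\ R\,\mathcal E(\rho)\le64\ell W\}$$
is nonempty, compact and convex. For $\rho\in\mathcal K$, define
$$s=\min\{\rho/r,1\},\qquad y=(1-s)x.$$
Convexity gives $\mathbb B(y_i,s_ir)\subset C$, and Lemma 2.3(i) gives $\mathcal E(y-x)\le\kappa^2\mathcal E(\rho)$. Let $(f,\rho')$ be the minimizer from Lemma 3.3 for this $y$. By (3.6) and the choice of $R$,
$$\mathcal E(f)+R\,\mathcal E(\rho')\le32\ell W+300\ell^2\kappa^2\mathcal E(\rho)\le64\ell W.$$
Thus $\rho\mapsto\rho'$ is a continuous self-map of $\mathcal K$. By Brouwer's theorem it has a fixed point. There,
$$\|\mathcal Ay-u-f\|\le\rho,\qquad\mathcal E(f)\le64\ell W,\qquad\kappa^2\mathcal E(\rho)\le\ell W.$$

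We next correct the nodes at which $\rho>r$. Let $\theta=1-r/\rho$ at these nodes and $\theta=0$ elsewhere, so that $\mathcal E(\theta)\le r^{-2}\mathcal E(\rho)$. Put
$$\tilde f=(1-\theta)f+\theta(\mathcal A0-u).$$
Since $y=0$ wherever $\theta>0$,
$$\|\mathcal Ay-u-\tilde f\|=(1-\theta)\|\mathcal Ay-u-f\|\le sr.\tag{3.9}$$
Each $u_i$ is a convex combination of the vectors $\mathcal Ax_b$. Hence $\|\mathcal A0-u_i\|\le\kappa r$ and, by Lemma 3.3, $\|f_i\|\le2\kappa r$. The product rule for $(1-\theta)f$ and Lemma 2.3(i) for $\theta(\mathcal A0-u)$ give
$$\mathcal E(\tilde f)^{1/2}\le\mathcal E(f)^{1/2}+3\kappa\,\mathcal E(\rho)^{1/2}.$$
Therefore the grounded function $\varphi=\tilde f+2(y-x)$ satisfies $\mathcal E(\varphi)\le169\ell W$.

By (3.9), the map $z\mapsto y_i+\frac12(u_i+\tilde f_i-\mathcal Az)$ is a contraction of $\mathbb B(y_i,s_ir)$ into itself. Let $x'_i$ be its fixed point, and put $u'_i=\mathcal Ax'_i$. Then $x'+\frac12u'=x+\frac12(u+\varphi)$, and Lemma 2.5 applies with $\lambda=\frac12$. Since $\|\Delta u'\|\le\|\Delta x'\|$,
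$$\sum_Ea\,(\|\Delta u\|-\|\Delta x\|)_+^2\le2\mathcal E(x'-x)+2\mathcal E(u'-u)\le(8+338\ell)W.$$
Hence $\operatorname{net}(\mathcal A)\le342\ell\le c\log(2\kappa)$.

*Proof of (ii).* Now $C$ may have no interior, so we average over random displacements instead.

By Lemma 3.2 and Theorem 3.1(ii) with $K=8$, there is a maximal monotone extension $T$ with $\|v-\mathcal Ay\|\le56\|z-y\|$ for $(z,v)\in T$ and $y\in C$. Put $K_0=1008\sqrt n$ and $\lambda=1/(2K_0)$. Define $U(z+\lambda v)=v$ for $(z,v)\in T$. Since $56\lambda\le\frac12$,
$$\|U(w)-\mathcal Ay\|\le112\,\|w-y-\lambda\mathcal Ay\|\qquad(w\in\mathbb R^n,\ y\in C).$$
Apply Lemma 3.3 with $y=x$ and $R=1$, so that $\mathcal E(f)+\mathcal E(\rho)\le64W$. With $w_i=x_i+\lambda(u_i+f_i)$ and $s_i=\lambda\rho_i$, we obtain
$$\|U(w)-\mathcal Ax_i\|\le112\,(\|w-w_i\|+s_i).\tag{3.10}$$

Let $\xi$ be a centered Gaussian vector with covariance $n^{-1}\mathrm{Id}$. Put $G(w,s)=\mathbb E\,U(w+s\xi)$ and $\hat u_i=G(w_i,s_i)$. For each value of $\xi$, apply Lemma 2.5 with $\varphi=f+\rho\xi$ and $u'_i=U(w_i+s_i\xi)$. Averaging and using Jensen's inequality gives
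$$\mathcal E(\hat u-u)\le4K_0W+\mathcal E(f)+\mathcal E(\rho)\le(4K_0+64)W.\tag{3.11}$$

We claim that on every edge $\{i,j\}$,
$$\|\Delta\hat u\|\le K_0\delta,\qquad\text{where }\delta=\|\Delta w\|+|\Delta s|.\tag{3.12}$$
If $s_i\le2\delta$, then (3.10) gives $\|\hat u_i-\mathcal Ax_i\|\le448\delta$ and $\|\hat u_j-\mathcal Ax_i\|\le560\delta$, which suffices.

If $s_i>2\delta$, every point $(w,s)$ of the segment from $(w_j,s_j)$ to $(w_i,s_i)$ satisfies $\|w-w_i\|\le s$ and $s_i\le2s$. Differentiating the Gaussian density shows that the derivative of $G$ along this segment is
$$\frac ns\,\mathbb E\Big[\big(U(w+s\xi)-\mathcal Ax_i\big)\big(\langle\xi,\Delta w\rangle+(\|\xi\|^2-1)\Delta s\big)\Big].$$
We could subtract $\mathcal Ax_i$ because the second factor has mean zero. By (3.10), the first factor has $L^2$ norm at most $448s$. The second has $L^2$ norm at most $\sqrt{2/n}\,\delta$. Thus the derivative has norm at most $448\sqrt{2n}\,\delta\le K_0\delta$, which proves (3.12).

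Substitute the definitions of $w_i$ and $s_i$ into (3.12) and use $K_0\lambda=\frac12$. This gives
$$\|\Delta u\|\le2K_0\|\Delta x\|+\|\Delta f\|+|\Delta\rho|+2\|\Delta(\hat u-u)\|.$$
By the Cauchy–Schwarz inequality and (3.11),
$$\sum_Ea\,(\|\Delta u\|-2K_0\|\Delta x\|)_+^2\le6(128+4K_0)W\le25K_0W.$$
Hence $\operatorname{net}(\mathcal A)\le25K_0$. □

It remains to replace general convex combinations by midpoints.

**Theorem 3.5.** *Let $\mathcal A$ be monotone and Lipschitz on a nonempty convex set $C\subset\mathbb R^n$. Then $\mathcal A$ has a monotone Lipschitz extension to $\mathbb R^n$ if and only if (1.3) holds for some $\Lambda<\infty$. More precisely,*
$$\max\big\{\operatorname{lip}(\mathcal A),\tfrac14\operatorname{mid}(\mathcal A)\big\}\le\operatorname{ext}(\mathcal A)\le c\sqrt n\,\big(\operatorname{lip}(\mathcal A)+\log^2(2n)\operatorname{mid}(\mathcal A)\big).$$
*If $C$ is $\kappa$-round, the factor $\sqrt n$ can be replaced by $\log(2\kappa)$. In particular, it can be replaced by $\log(2n)$ for $C=\mathbb R^n_+$.*

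*Proof.* By Theorem 3.4 and scaling, it suffices to show that $\operatorname{mid}(\mathcal A)\le1$ implies $\operatorname{bar}(\mathcal A)\le c\log^2(2n)$.

Fix $\mu$. Translating the domain and the values, assume $\bar x=0$ and $\mathcal A0=0$. Put $q(x)=\langle\mathcal Ax,x\rangle$ and $\gamma=\operatorname{cov}(\mu)=\sum_j\mu_jq(x_j)$. Monotonicity gives $0\le q(tx)\le tq(x)$ for $0\le t\le1$. By Carathéodory's theorem, applied to the vectors $(x_j,\mathcal Ax_j,q(x_j))$, we may assume that $\mu$ has at most $2n+2$ atoms.

*Step 1: segments.* We claim that
$$\|\mathcal A(tx)-t\mathcal Ax\|\le5\sqrt{t\,q(x)}\qquad(x\in C,\ 0\le t\le1).\tag{3.13}$$
The function $t\mapsto\langle\mathcal A(tx),x\rangle$ is nondecreasing from $0$ to $q(x)$. By (1.3), on an interval of length $2^{-l}$ the midpoint value of $\mathcal A(tx)$ therefore differs from the mean of the endpoint values by at most $\frac122^{-l/2}\sqrt{q(x)}$.

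Consider the piecewise linear interpolants of $t\mapsto\mathcal A(tx)$ with meshes $2^{-l}$ and $2^{-l-1}$. At the point $t$ they differ by at most $\frac122^{-l/2}\sqrt{q(x)}\min\{1,2^{l+1}t\}$. The interpolants converge by continuity, and
$$\tfrac12\sum_{l\ge0}\min\{2^{-l/2},2t\,2^{l/2}\}\le\frac{\sqrt{2t}}{1-2^{-1/2}}\le5\sqrt t.$$
This proves (3.13).

*Step 2: equal weights.* Let $P=2^k$ be the least power of two with $P\ge4n+4$. Put $N_j=\lceil\mu_jP/2\rceil$ and $t_j=\mu_jP/(2N_j)\le1$. Since $\sum_jN_j\le P$, we can form a list of $P$ points consisting of $N_j$ copies of $t_jx_j$ for each $j$, completed by zeros. A uniformly chosen entry $X$ satisfies $\mathbb EX=0$ and $\mathbb Eq(X)\le\gamma/2$. By (3.13) and the Cauchy–Schwarz inequality,
$$\big\|\mathbb E\mathcal A(X/2)-\tfrac14\bar u\big\|\le\frac5P\sum_jN_j\sqrt{t_jq(x_j)/2}\le\tfrac52\sqrt\gamma.\tag{3.14}$$

*Step 3: repeated pairing.* Let $X_1,\dots,X_P$ be a uniformly random permutation of the list. For $0\le l\le k$, put
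$$Z_l=2^{-l-1}(X_1+\dots+X_{2^l})\in C.$$
Thus $Z_0=X_1/2$ and $Z_k=0$. By symmetry,
$$\mathbb E[X_1\mid Z_l]=2Z_l,\qquad\mathbb E[Z_l\mid X_1]=\tau_lX_1,\qquad\tau_l=2^{-l-1}\frac{P-2^l}{P-1}\ge0.$$
Monotonicity now gives
$$0\le\mathbb E\langle\mathcal AX_1-\mathcal AZ_l,X_1-Z_l\rangle=(1-\tau_l)\mathbb Eq(X_1)-\mathbb Eq(Z_l),$$
so $\mathbb Eq(Z_l)\le\gamma/2$.

For $l<k$, define $Z'_l$ in the same way from the next $2^l$ entries. Then $Z_{l+1}=(Z_l+Z'_l)/2$ and $\mathbb E[Z'_l\mid Z_l]=-\frac{2^l}{P-2^l}Z_l$. Hence
$$\mathbb E\langle\mathcal AZ_l-\mathcal AZ'_l,Z_l-Z'_l\rangle\le4\,\mathbb Eq(Z_l)\le2\gamma.$$
By (1.3), $\|\mathbb E\mathcal AZ_l-\mathbb E\mathcal AZ_{l+1}\|\le\sqrt{\gamma/2}$. Summing over $l$ and using (3.14), we obtain $\|\bar u\|\le(10+3k)\sqrt\gamma$. Since $k\le\log_2(8n+8)$, the proof is complete. □

**Remark 3.6.** Theorem 3.5 is a finiteness principle. An operator on a convex subset of $\mathbb R^n$ has a monotone Lipschitz extension if and only if its restrictions to the triples $\{x,\frac{x+y}2,y\}$ have such extensions with a common Lipschitz bound.

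## 4. The setting of a constrained supply network

In the convex version of the network model of [1], one minimizes a total cost $\Phi(y)$ over path flows $y$. Suppose that the flows range over a nonempty compact convex set $Y\subset\mathbb R^d$ and must also satisfy resource constraints $g_k(y)\le0$, $k=1,\dots,m$. Assume that $\Phi,g_1,\dots,g_m$ are convex on $\mathbb R^d$ with $H$-Lipschitz gradients. With multipliers $\eta$ bounded by $R>0$, the saddle points of the Lagrangian solve (1.1) for
$$C=Y\times[0,R]^m,\qquad\mathcal A(y,\eta)=\Big(\nabla\Phi(y)+\sum_{k=1}^m\eta_k\nabla g_k(y),\ -g_1(y),\dots,-g_m(y)\Big).\tag{4.1}$$
This operator is monotone and Lipschitz on $C$.

**Corollary 4.1.** *Under these assumptions, the operator (4.1) has a monotone Lipschitz extension to $\mathbb R^{d+m}$ if and only if, for some $\Lambda<\infty$ and all $y,y'\in Y$,*
$$\sum_{k=1}^m\Big(g_k(y)+g_k(y')-2g_k\big(\tfrac{y+y'}2\big)\Big)^2\le\Lambda\langle\nabla\Phi(y)-\nabla\Phi(y'),y-y'\rangle.\tag{4.2}$$
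*In particular, for a linear cost an extension exists if and only if every $g_k$ is affine on $Y$.*

*Proof.* Necessity follows by applying (1.3) to $(y,0)$ and $(y',0)$.

For sufficiency, take $z=(y,\eta)$ and $z'=(y',\eta')$ in $C$. Put $g_0=\Phi$, $\eta_0=\eta'_0=1$, $\bar y=(y+y')/2$, and $D_k(p,y)=g_k(p)-g_k(y)-\langle\nabla g_k(y),p-y\rangle\ge0$. Then
$$\pi:=\langle\mathcal Az-\mathcal Az',z-z'\rangle=\sum_{k=0}^m\big(\eta_kD_k(y',y)+\eta'_kD_k(y,y')\big).$$
The first block of $\mathcal Az+\mathcal Az'-2\mathcal A(\frac{z+z'}2)$ equals
$$\sum_{k=0}^m\Big(\eta_k\big(\nabla g_k(y)-\nabla g_k(\bar y)\big)+\eta'_k\big(\nabla g_k(y')-\nabla g_k(\bar y)\big)\Big).$$
Smoothness and convexity give $\|\nabla g_k(y)-\nabla g_k(\bar y)\|^2\le2HD_k(\bar y,y)\le HD_k(y',y)$, and likewise for $y'$. By the Cauchy–Schwarz inequality, this block has squared norm at most $2(1+mR)H\pi$. By (4.2), the second block has squared norm at most $\Lambda\pi$. Theorem 3.5 applies. □

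When (4.2) fails, even a pseudo-monotone extension may be impossible. Recall that $T$ is pseudo-monotone if $\langle Tz,p-z\rangle\ge0$ implies $\langle Tp,p-z\rangle\ge0$.

**Example 4.2.** Take $\Phi=0$ and $g_1(y)=y^2-1$, so that
$$\mathcal A(y,\eta)=(2\eta y,\,1-y^2)\qquad\text{on }[-1,1]\times[0,1].$$
Suppose that $T$ is a continuous pseudo-monotone extension to $\mathbb R^2$. Since $T(\pm1,0)=0$, we have $\langle Tp,p-(\pm1,0)\rangle\ge0$ for every $p$. Adding these inequalities gives $\langle Tp,p\rangle\ge0$. Hence the second coordinate of $T(0,-\varepsilon)$ is nonpositive for all $\varepsilon>0$, which contradicts $T(0,0)=(0,1)$.

Regularization restores a monotone extension, but at a price. For $0<\zeta\le1$, the operator $\mathcal A+\zeta\,\mathrm{Id}$ is $5$-Lipschitz and $\zeta$-strongly monotone. It is therefore cocoercive and has a $25/\zeta$-Lipschitz monotone extension. Testing (1.3) at $(\pm1,0)$ shows that $\operatorname{ext}(\mathcal A+\zeta\,\mathrm{Id})\ge1/(4\zeta)$, so this order cannot be improved.

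## 5. Additional examples

The first example shows that Theorem 3.5 must depend on the dimension. It uses the entropy function, a classical source of approximately affine maps that are far from affine [18].

**Example 5.1.** For $n\ge4$ and $p$ in the probability simplex of $\mathbb R^n$, let $F(p)=\sum_i(p_i+\frac1n)\ln(p_i+\frac1n)$. For $t>0$, define an operator on a convex subset of $\mathbb R^{n+1}$ by
$$\mathcal A_n(tp,0)=\big(t^{-1}\nabla F(p),\,F(p)\big).$$
It is monotone, since the relevant inner product is $\pi=\langle\nabla F(p)-\nabla F(p'),p-p'\rangle\ge0$.

The logarithm is increasing and $n$-Lipschitz on $[1/n,\infty)$. Hence the first block of the second difference in (1.3) has squared norm at most $n\pi/t^2$. The last coordinate is $J=F(p)+F(p')-2F(\frac{p+p'}2)$. Convexity gives $0\le J\le\pi/2$. With $\alpha_i=p_i+\frac1n$ and $\beta_i=p'_i+\frac1n$, we also have
$$J=\sum_i\Big(\alpha_i\ln\frac{2\alpha_i}{\alpha_i+\beta_i}+\beta_i\ln\frac{2\beta_i}{\alpha_i+\beta_i}\Big)\le4\ln2.$$
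Thus $J^2\le(2\ln2)\pi$. For $t$ large, $\operatorname{lip}(\mathcal A_n)\le1$ and $\operatorname{mid}(\mathcal A_n)\le2$.

Now let $\mu$ be uniform on the vertices. Then $\operatorname{cov}(\mu)=(1-\frac1n)\ln(n+1)$, while the last coordinate of $\bar u-\mathcal A_n\bar x$ is at least $\ln(n/4)$. By Theorem 3.4,
$$\operatorname{ext}(\mathcal A_n)\ge\frac{\ln^2(n/4)}{4\ln(n+1)}.$$

Translate each domain and operator so that $\mathcal A_n0=0$, and take the Hilbert direct sum over $n$. The result is a monotone $1$-Lipschitz operator on a closed convex subset of $\ell_2$ that satisfies (1.3) with $\Lambda=2$. It has no monotone Lipschitz extension, because compressing one to each summand would bound $\operatorname{ext}(\mathcal A_n)$ uniformly.

The second example shows that, for arbitrary sets, no test on a bounded number of points can replace (3.1) with constants independent of the dimension.

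**Example 5.2.** Let $n$ be even, and let $p,q\in\mathbb R^n$ be orthonormal vectors with entries $\pm n^{-1/2}$. Let $\mathcal A$ be the restriction of the skew matrix $N=\sqrt n\,(pq^\top-qp^\top)$ to $S=\{0,e_1,\dots,e_n\}$.

Let $T$ be any monotone extension, and let $z$ be interior to the convex hull of $S$. For $x\in S$ we have $\langle Tz-Nz,z-x\rangle=\langle Tz-Nx,z-x\rangle\ge0$. The average of these numbers with the barycentric weights of $z$ is zero, so all of them vanish. Thus $Tz=Nz$, and $\operatorname{ext}(\mathcal A)=\|N\|=\sqrt n$.

On the other hand, every column of $N$ has norm $\sqrt2$. If $P$ is the projection onto $k$ coordinates, then $NP+PN(\mathrm{Id}-P)$ is skew, agrees with $N$ on the range of $P$, and has norm at most $2\sqrt{2k}$. Every restriction of $\mathcal A$ to $k$ points therefore extends with a constant independent of $n$.

## 6. Concluding remarks

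We have characterized the restrictions of monotone Lipschitz operators at three levels of generality. A graph inequality works for every subset of a Hilbert space. An inequality for convex combinations works for $\kappa$-round convex sets. Two points and their midpoint suffice for every convex subset of $\mathbb R^n$.

For methods such as (1.2), these results decide when a monotone model on the feasible set can be regarded as globally monotone and Lipschitz. The extensions are obtained by compactness, so the theorems do not provide an efficient way to evaluate them. Nor does the absence of an extension imply that a method diverges, since some convergence proofs use monotonicity only on the feasible set.

Several questions remain. The worst-case loss in Theorem 3.5 lies between the orders $\log n$ and $\sqrt n\log^2n$. We do not know whether the Lipschitz condition and (2.2) suffice on every convex subset of an infinite-dimensional space, or whether a finiteness principle holds for nonconvex sets in a fixed dimension. We have also not characterized the restrictions of Lipschitz pseudo-monotone operators.

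## References

1. G. Alsahli, S. Salisu, N. Alotaibi, A perturbed convex combination method for pseudo-monotone variational inequalities with applications to blood supply chain networks, *AIMS Math.*, **11** (2026), 25229–25264.
2. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, **38** (2000), 431–446.
3. Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.*, **148** (2011), 318–335.
4. Y. Malitsky, Projected reflected gradient methods for monotone variational inequalities, *SIAM J. Optim.*, **25** (2015), 502–520.
5. M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.*, **22** (1934), 77–108.
6. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), 341–346.
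7. H. H. Bauschke, X. Wang, Firmly nonexpansive and Kirszbraun–Valentine extensions: a constructive approach via monotone operator theory, arXiv:0807.1257.
8. G. Cavagnari, G. Savaré, G. E. Sodini, Extension of monotone operators and Lipschitz maps invariant for a group of isometries, arXiv:2305.04678.
9. A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.*, **161** (2017), 307–345.
10. D. Azagra, C. Mudarra, An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces, *J. Math. Anal. Appl.*, **446** (2017), 1167–1182.
11. E. K. Ryu, A. B. Taylor, C. Bergeling, P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, *SIAM J. Optim.*, **30** (2020), 2251–2271.
12. A. Rubbens, J. M. Hendrickx, A. B. Taylor, A constructive approach to strengthen algebraic descriptions of function and operator classes, preprint, 2025.
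13. K. Ball, Markov chains, Riesz transforms and Lipschitz maps, *Geom. Funct. Anal.*, **2** (1992), 137–172.
14. P. J. Fitzsimmons, Hardy's inequality for Dirichlet forms, *J. Math. Anal. Appl.*, **250** (2000), 548–560.
15. H. Whitney, Analytic extensions of differentiable functions defined in closed sets, *Trans. Amer. Math. Soc.*, **36** (1934), 63–89.
16. R. D. C. Monteiro, B. F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, *SIAM J. Optim.*, **20** (2010), 2755–2787.
17. K. Fan, I. Glicksberg, A. J. Hoffman, Systems of inequalities involving convex functions, *Proc. Amer. Math. Soc.*, **8** (1957), 617–622.
18. M. Ribe, Examples for the nonlocally convex three space problem, *Proc. Amer. Math. Soc.*, **73** (1979), 351–355.
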